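\documentclass{amsart}
\usepackage{hyperref,amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[Boundary consistency of Wasserstein projection]{Boundary consistency of shape-constrained Wasserstein projection estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

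\keywords{Wasserstein projection, spiking problem, monotone density, log-concave density, limit distribution}

\begin{abstract}
Maximum likelihood estimators of shape-constrained densities can fail at the boundary of the support. Grenander's estimator, for instance, is inconsistent at zero. We show that the quadratic Wasserstein projection estimators of Matsuda and Wong, which likewise have no tuning parameter, are free of this defect. For i.i.d.\ univariate data from a fixed density $f$, the estimated density converges in probability uniformly on the closed support of $f$. This holds for every log-concave $f$, and for every bounded non-increasing $f$ that is continuous on its support. In the monotone case we also find limit distributions. If $f(0)-f(x)\sim\lambda x^\alpha$ with $\lambda,\alpha>0$, then $f(0)$ is estimated at rate $n^{-\alpha/(2\alpha+1)}$ without knowledge of $\alpha$. At interior points where $f'<0$ the rate is $n^{-1/3}$, and the limit has the same leading tail exponent as Grenander's. The number of pieces of the monotone estimate is of order $n^{1/3}$ for positive $C^1$ densities on $[0,1]$ with $f'<0$, and is bounded in probability for the uniform density.
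\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper concerns the density of the Wasserstein projection estimator, and above all its behavior at the boundary of the support. We work on the real line with the quadratic cost.

Suppose that $X_1,\ldots,X_n$ are i.i.d.\ with a density $f$ which is known to be non-increasing on $\bR_+=[0,\infty)$, or known to be log-concave on $\bR$. Much of the appeal of these two models is that the maximum likelihood estimator (MLE) requires no tuning. Its best known weakness is at the boundary. If $f(0):=f(0+)$ is finite, the monotone MLE $\tilde f_n$ of Grenander \cite{G56} satisfies
\[
\tilde f_n(0)/f(0)\Rightarrow 1/U,\qquad U\sim\mathrm{Unif}(0,1);
\]
see \cite{WS93,BJPSW11}. This is the {\it spiking problem}. It matters because $f(0)$ is often the quantity of interest. For example, if the data are backward recurrence times of a stationary renewal process, then $1/f(0)$ is the mean interarrival time. The log-concave MLE vanishes outside the range of the data, so it too fails at any endpoint of the support where $f$ is positive.

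Matsuda and Wong \cite{MW26} replaced the likelihood by a transport cost. Writing $\mu_n$ for the empirical distribution and $\cF$ for the $\cW_2$-closed model, they studied
\begin{equation}\label{eqn:estimator}
\hat\mu_n:=\argmin_{\nu\in\cF}\cW_2(\nu,\mu_n).
\end{equation}
They proved consistency in $\cW_2$, and showed that $\hat\mu_n$ has a density $\hat f_n$ with finitely many constant or log-affine pieces. They left open the convergence of $\hat f_n$ and the number and location of its break points. They also asked when estimators based on transport are the better choice.

We give one answer to the last question: {\it Wasserstein projection does not spike}. Our results, all for a fixed density $f$ in the model, are as follows.
\begin{itemize}
\item {\it Consistency up to the boundary.} In the monotone case, $\hat f_n(0)\to f(0)$ in probability whenever $f(0)<\infty$. No smoothness or moment condition is needed. If $f$ is also continuous on its closed support, convergence is uniform there (Theorem \ref{thm:monotone}). In the log-concave case, $\hat f_n\to f$ in probability uniformly on the closed support, for every $f$ (Theorem \ref{thm:logconcave}).
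\item {\it Limit laws in the monotone case.} If $f(0)-f(x)\sim\lambda x^\alpha$ with $\lambda,\alpha>0$, then $n^{\alpha/(2\alpha+1)}(\hat f_n(0)-f(0))$ converges in law, jointly with the rescaled first break point. At an interior point with $f'<0$ there is a cube-root limit (Theorem \ref{thm:limit}). Its tails agree with those of Grenander's limit on the logarithmic scale, including the constant (Proposition \ref{prop:tail}).
\item {\it Uniform rates and break points in the monotone case.} If $f$ is a positive $C^1$ density on $[0,1]$ with $f'<0$, the error is $O_P((\log n/n)^{1/3})$ uniformly on $[0,1]$, and the number of pieces is of exact order $n^{1/3}$. For the uniform density, the error is $O_P(n^{-1/2})$ uniformly on $[0,1]$, and the number of pieces is $O_P(1)$ (Theorems \ref{thm:rates} and \ref{thm:pieces}).
\end{itemize}

Three observations already show the effect. For the data $(\eps,1,1)$ with $\eps<1/3$, Grenander's estimator has height $1/(3\eps)$ at zero, while the projection is $\mathrm{Unif}(0,4/3+\eps/6)$; see Example \ref{eg:three}. The general reason is a change of sign. Each estimator comes with a function that must stay non-negative. For the MLE it is the empirical quantile function minus the fitted one, and a spike helps to keep it non-negative. For the projection it is a second primitive of the opposite difference. A break point very near zero would pin this primitive and its slope there, and the fluctuations of the sample on larger scales would then drive it below zero.

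Earlier remedies for spiking modify the MLE. Woodroofe and Sun \cite{WS93,SW96} add a penalty, and Kulikov and Lopuha\"a \cite{KL06} evaluate $\tilde f_n$ at a point of order $n^{-1/(2\alpha+1)}$. Both admit data-driven constants, but the order of the tuning parameter is matched to a presumed $\alpha$. Consistency at zero can also be obtained from a suitable prior \cite{S14}. The sup-norm theory of $\tilde f_n$ omits neighborhoods of the endpoints \cite{DKL12}. So does that of the log-concave MLE \cite{DR09}, for which Ryter and D\"umbgen \cite{RD24} reach any distance $\gg1/n$ from an endpoint with $f>0$. Grenander's estimator has about $\log n$ pieces under the uniform law \cite{GP83}, and order $n^{1/3}$ pieces in the strictly decreasing case \cite{G11}. For further shape constraints to which \eqref{eqn:estimator} applies, see \cite{ZM26}.

Several of our tools have classical models. Lemma \ref{lem:marshall} is an inequality of Marshall type; compare \cite{DRW07}. Our limit process is an analogue, for twice integrated Brownian motion, of the ``invelope'' of Groeneboom, Jongbloed and Wellner \cite{GJW01}. Counting pieces by integration by parts goes back to Meyer and Woodroofe \cite{MW00} in Gaussian regression, and we use a form of Hudson's identity \cite{H78}. The boundary effect itself depends on the errors of the empirical quantile function being cumulative. With independent errors, convex least squares is inconsistent at the boundary \cite{GS17}.

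Section \ref{sec:fits} develops the deterministic tools, including the inequality that keeps break points away from the boundary. Sections \ref{sec:monotone} and \ref{sec:logconcave} treat the monotone and log-concave models. Section \ref{sec:discussion} describes the limits of the results and some open problems.

\section{Quantile functions and convex fits}\label{sec:fits}

\subsection{Setting}
Let $F$, $Q$ and $\cS$ be the distribution function, quantile function and closed support of $f$. The value of a density at an endpoint of its support means the limit from inside. Let $\hat F_n$ and $\hat Q_n$ correspond to $\hat\mu_n$, and let $Q_n(u)=X_{(\lceil nu\rceil)}$, with $Q_n(0):=Q(0+)$. Then \eqref{eqn:estimator} is the $L^2(0,1)$ projection of $Q_n$ onto the quantile functions of $\cF$. We take the following facts from \cite[Theorems 2.14, 3.6 and 4.7]{MW26} and the statements accompanying them.

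\begin{proposition}[Matsuda and Wong]\label{prop:MW}\
\begin{itemize}
\item[(i)] In the monotone case, $\hat Q_n$ is the projection of $Q_n$ onto the cone of non-decreasing convex functions vanishing at $0+$. For positive data, it is strictly increasing and piecewise affine with finitely many pieces.
\item[(ii)] A non-degenerate law is log-concave if and only if its quantile function is a primitive of $1/g$, with $g$ positive and concave on $(0,1)$. In the log-concave case, if the data are not all equal, $\hat f_n$ is compactly supported with finitely many log-affine pieces. Thus $1/\hat Q_n'$ is piecewise affine and positive on $[0,1]$. The estimator is affine equivariant, and $\|\hat Q_n-Q\|_2\to0$ almost surely when $f$ is log-concave.
\end{itemize}
\end{proposition}

Let $\xi_1,\xi_2,\ldots$ be independent standard exponential variables with partial sums $S_k$. For each $n$ we may write $Q_n=Q\circ U_n$, where $U_n(u)=S_{\lceil nu\rceil}/S_{n+1}$. Put $\beta_n(u)=U_n(u)-u$. We use three standard facts about this process; see \cite{SW86}. First, by Donsker's theorem $\sqrt n\beta_n$ converges to a Brownian bridge, and if $h=h_n\to0$ and $nh\to\infty$, then
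\begin{equation}\label{eqn:donsker}
\sqrt{n/h}\,\{\beta_n(u_0+ht)-\beta_n(u_0)\}\Rightarrow W(t)
\end{equation}
locally uniformly. Here $W$ is a one- or two-sided Brownian motion. Second, Doob's inequality on dyadic blocks gives, for $q\ge1$, large $n$, $u\in[0,1]$ and $1/n\le h\le1$,
\begin{equation}\label{eqn:maximal}
\Big\|\sup_{v\in[0,1]}\frac{|\beta_n(v)-\beta_n(u)|}{h+|v-u|}\Big\|_{L^q(\bP)}\le\frac{C_q}{\sqrt{nh}}.
\end{equation}
In particular, for random $\tau_n\in(0,1]$ with $n\tau_n\to\infty$ in probability,
\begin{equation}\label{eqn:lln}
\sup_{[0,\tau_n]\cup[1-\tau_n,1]}|\beta_n|=o_P(\tau_n).
\end{equation}
Third, by Bernstein's inequality, with probability tending to one,
\begin{equation}\label{eqn:modulus}
|\beta_n(v)-\beta_n(u)|\le C\sqrt{|v-u|\log n/n}+C\log n/n\quad\text{for all }u,v.
\end{equation}
The constant $C$ may depend on $f$ and may change from line to line.

\subsection{Convex fits}
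We isolate the part of the first-order condition that survives rescaling and passage to the limit. The functions $Y$ below are locally bounded and have one-sided limits. At each point they agree with one of these limits, except possibly at an anchored endpoint.

\begin{definition}[Fit]
A fit to $Y$ on a closed interval $J$ is a pair $(V,H)$ such that $V$ is convex and continuous, $H'$ is locally Lipschitz, and
\[
H\ge0,\qquad H''=V-Y\ \text{a.e.},\qquad V\text{ is affine on each component of }\{H>0\}.
\]
The zeros of $H$ are contact points, and the closures of the components of $\{H>0\}$ are cells. An endpoint $a$ of $J$ is free if $H(a)=H'(a)=0$, and anchored if $H(a)=0$ and $V(a)=Y(a)$. The fit is complete if each finite endpoint is free or anchored.
\end{definition}

Fits are preserved by affine changes of the variable, by multiplication by a positive constant, and by adding one affine function to both $V$ and $Y$. At an interior contact point $H'=0$. A second-order expansion of $H\ge0$ therefore shows that, for a complete fit,
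\begin{equation}\label{eqn:contact}
V\ge Y\quad\text{at every contact point.}
\end{equation}
A contact point lying in no cell is a limit of contact points from each available side, so $V=Y$ there. We count such a point as a cell of length zero.

\begin{lemma}\label{lem:fit}
In the monotone case with positive data, let
\begin{equation}\label{eqn:H}
H_n(t)=\int_t^1(u-t)(\hat Q_n(u)-Q_n(u))\dd u.
\end{equation}
Then $(\hat Q_n,H_n)$ is a fit to $Q_n$ on $[0,1]$. It is anchored at $0$, free at $1$, and has finitely many cells.
\end{lemma}
\begin{proof}
Each function $(u-t)_+$ lies in the cone, so $H_n\ge0$. Write $\hat Q_n(u)=\sum_jc_j(u-\tau_j)_+$ with $c_j>0$ and $\tau_0=0$. The residual is orthogonal to $\hat Q_n$, so $\sum_jc_jH_n(\tau_j)=0$. Hence $H_n$ vanishes at $0$ and at every kink. Finally, $H_n$ is piecewise cubic with third derivative $\hat Q_n'>0$, so it has finitely many zeros. (The function $-H_n$ appears in the proof of \cite[Theorem 3.6]{MW26}.)
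\end{proof}

\begin{example}\label{eg:three}
Take the data $(\eps,1,1)$ with $0<\eps<1/3$, and insert the candidate $bu$, with $b=4/3+\eps/6$, in \eqref{eqn:H}. The resulting $H$ equals $\eps t/4-\eps t^2/2+bt^3/6\ge0$ on $[0,1/3]$. It is convex on $[1/b,1]$ with a double zero at $1$, and concave in between. So $H\ge0$ and $H(0)=0$. These conditions are sufficient for optimality, and $\hat\mu_n=\mathrm{Unif}(0,b)$.
\end{example}

\begin{lemma}[Comparison on a cell]\label{lem:marshall}
Let $[a,b]$ be a bounded cell of a complete fit. Suppose $P$ is convex and continuous, and $|Y-P|\le\eps$ on $[a,b]$. Then
\[
|V-P|\le3\eps\ \text{ on }[a,b],\qquad P(a)+P(b)-2P\big(\tfrac{a+b}2\big)\le8\eps.
\]
\end{lemma}
\begin{proof}
Assume $a<b$. The function $V-P+\eps$ is concave on the cell, and non-negative at its endpoints by \eqref{eqn:contact}. Its mean is at most $2\eps$, because $\int_a^b(V-Y)=H'(b)-H'(a)\le0$. A non-negative concave function is at most twice its mean, so $-\eps\le V-P\le3\eps$. The second bound follows since $V$ is affine.
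\end{proof}

\begin{lemma}[Comparison of two fits]\label{lem:two}
Let $(V_j,H_j)$ be a fit to $Y_j$ for $j=1,2$. Put $G=H_1-H_2$ and $\Psi=(G')^2-GG''$. On any open interval where $Y_1-Y_2$ is constant,
\[
\Psi'=G'G''-GG'''\qquad\text{and}\qquad\mathrm d\Psi'\ge(G'')^2\dd t.
\]
\end{lemma}
\begin{proof}
There $G''$ is a difference of convex functions, and $\mathrm d\Psi'=(G'')^2\dd t-G\dd G'''$. Since $H_j\dd V_j'=0$, we have $-G\dd G'''=H_1\dd V_2'+H_2\dd V_1'\ge0$.
\end{proof}

\subsection{Repulsion from the boundary}
The next inequality is the source of boundary consistency. It assumes only an upper bound on $V'$, which is the bound that convexity and interior consistency supply.

\begin{lemma}[Repulsion]\label{lem:repulsion}
Let $(V,H)$ be a fit to $Y$ on $[0,1]$ with $H(0)=0$ and $V'\le M$. Put
\[
\Lambda_M(Y)=\sup_{0<t\le1}\frac2{t^2}\int_0^t(t-u)(Y(u)-Mu)\dd u.
\]
Then every contact point $\tau\in(0,1)$ satisfies
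\[
\sup_{0<u<\tau}(Y(u)-Mu)\ge\Lambda_M(Y).
\]
If $0$ is free, then also $V(0)\ge\Lambda_M(Y)$.
\end{lemma}
\begin{proof}
Subtracting $Mu$ from $V$ and $Y$, we may assume that $M=0$ and $V$ is non-increasing. Let $m=\sup_{(0,\tau)}Y$. Since $H'(0)\ge0=H'(\tau)$, we have $\tau V(\tau)\le\int_0^\tau V\le\int_0^\tau Y\le\tau m$. So for $t>\tau$,
\[
0\le H(t)=\int_\tau^t(t-u)(V-Y)\dd u\le\int_0^t(t-u)(m-Y)\dd u.
\]
The last integral is also non-negative for $t\le\tau$. Hence $m\ge\Lambda_0(Y)$. If $0$ is free, use $0\le H(t)\le\int_0^t(t-u)(V(0)-Y)\dd u$.
\end{proof}

\begin{corollary}\label{cor:repulsion}
Let $(V_n,H_n)$ be random fits to $Y_n$ on $[0,1]$, with $H_n(0)=0$ and $V_n'(1-)_+=O_P(1)$. Suppose that $Y_n\Rightarrow Y$ in the uniform norm, where $Y$ is continuous and almost surely $Y(u)=W(u)+O(u)$ as $u\downarrow0$. Let $\tau_n$ be the infimum of the contact points in $(0,1)$, or $1$ if there are none. Then $1/\tau_n=O_P(1)$. If $0$ is free, then also $1/V_n(0)_+=O_P(1)$.
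\end{corollary}
\begin{proof}
The variables $t^{-5/2}\int_0^t(t-u)W(u)\dd u$ share a non-degenerate normal law. By Blumenthal's zero--one law they almost surely exceed $1$ along a sequence $t\downarrow0$. Hence $\Lambda_M(Y)>0$ almost surely, for every $M$. Both functionals in Lemma \ref{lem:repulsion} are continuous in the uniform norm, so
\[
\limsup_n\bP(\tau_n<\eps)\le\limsup_n\bP(V_n'(1-)>M)+\bP\Big(\sup_{u\le\eps}(Y(u)-Mu)\ge\Lambda_M(Y)\Big).
\]
Let $\eps\downarrow0$ and then $M\to\infty$. The second claim follows in the same way.
\end{proof}

\section{Monotone density estimation}\label{sec:monotone}

In this section $f$ is non-increasing on $\bR_+$, so $Q$ is convex and $Q(0)=0$. The estimator is defined for every finite sample, and we do not assume that $f$ has any moments.

\subsection{Consistency up to the boundary}

\begin{lemma}\label{lem:interior}
For every $u_1<1$, $\sup_{[0,u_1]}|\hat Q_n-Q|\to0$ in probability.
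\end{lemma}
\begin{proof}
If $Q(u_2)<\infty$, then $Q_n\to Q$ uniformly on $[0,u_2]$. By Lemma \ref{lem:marshall}, it suffices to find such a $u_2$ for which $[u_1,u_2]$ contains a contact point with probability tending to one. If $Q(1)<\infty$, take $u_2=1$.

Otherwise, put $\eta=(1-u_1)/8$ and choose $u_2\in(1-\eta,1)$ with $\eta Q(u_2)>Q(1-\eta)$. Suppose a cell $[a,b]$ contains $[u_1,u_2]$. Since $\hat Q_n(a)\ge0$ and $\hat Q_n(b)\ge Q_n(b)$,
\[
2\eta Q_n(b)\le\int_a^b\hat Q_n\le\int_a^bQ_n\le Q_n(1-\eta)+\eta Q_n(b).
\]
Thus $\eta Q_n(u_2)\le Q_n(1-\eta)$, an event whose probability tends to zero.
\end{proof}

Around a point $x_0=Q(u_0)$ with $0<f(x_0)<\infty$, and on a scale $h$, we use the processes
\begin{equation}\label{eqn:rescale}
\begin{split}
Y_n(t)&=\sqrt{n/h}\,\big\{f(x_0)(Q_n(u_0+ht)-c_n)-ht\big\},\\
V_n(t)&=\sqrt{n/h}\,\big\{f(x_0)(\hat Q_n(u_0+ht)-c_n)-ht\big\}.
\end{split}
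\end{equation}
Here $c_n=x_0$ if $u_0\in\{0,1\}$, and $c_n=Q_n(u_0)$ otherwise. Together with a rescaling of \eqref{eqn:H}, $V_n$ is a complete fit to $Y_n$, and
\begin{equation}\label{eqn:slope}
V_n'(t)=\sqrt{nh}\,\{f(x_0)\hat Q_n'(u_0+ht)-1\}.
\end{equation}

\begin{theorem}[No spike]\label{thm:monotone}
Let $f$ be a non-increasing density with $f(0)<\infty$. Then $\hat f_n(0)\to f(0)$ in probability. If moreover the restriction of $f$ to $\cS$ is continuous, then
\[
\sup_{x\in\cS}|\hat f_n(x)-f(x)|\to0\quad\text{in probability.}
\]
\end{theorem}
\begin{proof}
{\it Step 1: the first cell is long.} Derivatives are taken from the right. By Lemma \ref{lem:interior} and convexity, $(\hat Q_n'(n^{-1/2})-Q'(0))_+=o_P(1)$, where $Q'(0)=1/f(0)$. Choose $k_n\to\infty$, with $k_n\le\sqrt n$, so slowly that
\[
\sqrt{k_n}\,\big(\hat Q_n'(n^{-1/2})-Q'(0)\big)_+=o_P(1),\qquad\sqrt{k_n}\,\big(Q'(2n^{-1/2})-Q'(0)\big)\to0.
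\]
Use \eqref{eqn:rescale} with $u_0=0$ and $h=k_n/n$. The first condition gives $V_n'(1-)_+=o_P(1)$. Since $0\le f(0)Q(v)-v\le v(f(0)Q'(v)-1)$, the second condition and \eqref{eqn:donsker} give $Y_n\Rightarrow W$ on $[0,1]$. Let $[0,\tau_n]$ be the first cell of $\hat Q_n$. By Corollary \ref{cor:repulsion}, $h/\tau_n=O_P(1)$, so $n\tau_n\to\infty$ in probability.

\medskip
{\it Step 2: the value at zero.} By \eqref{eqn:contact}, convexity of $Q$ and \eqref{eqn:lln},
\[
\hat Q_n'(0)=\frac{\hat Q_n(\tau_n)}{\tau_n}\ge\frac{Q_n(\tau_n)}{\tau_n}\ge Q'(0)\frac{U_n(\tau_n)}{\tau_n}=Q'(0)+o_P(1).
\]
The opposite inequality follows from the first line of Step 1. Hence $\hat f_n(0)=1/\hat Q_n'(0)\to f(0)$.

\medskip
{\it Step 3: the right endpoint.} Suppose $\cS=[0,b]$ and $f(b)>0$. Now convexity gives $(Q'(1-)-\hat Q_n'(1-n^{-1/2}))_+=o_P(1)$. So Step 1 applies to $Y_n(-t)$ and $V_n(-t)$ with $u_0=1$. This endpoint is free. We conclude that $\bP(\hat Q_n(1)>b)\to1$, and that the last cell $[a_n,1]$ satisfies $n(1-a_n)\to\infty$ in probability. On that cell, $\hat Q_n(a_n)\ge Q_n(a_n)$ and $\int\hat Q_n\le\int Q_n$. Therefore
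\[
\frac{(1-a_n)^2}2\hat Q_n'(1-)\le\int_{a_n}^1(Q_n-Q_n(a_n))\le Q'(1-)\int_{a_n}^1(U_n-U_n(a_n)).
\]
By \eqref{eqn:lln}, $\hat Q_n'(1-)\le Q'(1-)+o_P(1)$. Thus $\hat f_n(b)\ge f(b)-o_P(1)$.

\medskip
{\it Step 4: uniformity.} The concave functions $\hat F_n$ converge to $F$, so $\hat f_n(x)\to f(x)$ at every continuity point $x>0$. If $f$ is continuous on $\cS$, then Steps 2 and 3 and monotonicity extend this to all of $\cS$. The functions $\hat f_n$ are non-negative and monotone, and the limit is continuous and vanishes at infinity if $\cS$ is unbounded. Hence the convergence is uniform.
\end{proof}

\subsection{Limit distributions}
Fix $\alpha>0$ and let $P(t)=|t|^{1+\alpha}$. Let $J$ be $\bR$ or $\bR_+$. When $J=\bR_+$, all fits in this subsection are anchored at $0$. Let $\cC$ be the space of continuous functions $w$ on $J$ with $w(0)=0$ and $w(t)=o(|t|)$ at infinity, with norm $\|w\|=\sup_t|w(t)|/(1+|t|)$. Brownian paths belong to $\cC$.

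\begin{proposition}[The limiting fit]\label{prop:limitfit}
Let $w\in\cC$ and $Y=P+w$.
\begin{itemize}
\item[(i)] There is exactly one fit $(V_w,H_w)$ to $Y$ on $J$. It depends continuously on $w$, in the sense of locally uniform convergence.
\item[(ii)] Let $(V_n,H_n)$ be complete fits to $Y_n$ on intervals exhausting $J$. Suppose that $Y_n\to Y$ locally uniformly and that, for each integer $T\in J$, the cells containing $T$ have bounded length. Then $(V_n,H_n)\to(V_w,H_w)$ locally uniformly.
\end{itemize}
\end{proposition}
\begin{proof}
{\it Step 1: distant cells are relatively short.} For an interval $[a,b]$ put $R=\max(|a|,|b|)$. By homogeneity and strict convexity, for each $\eta>0$ there is $c_\eta>0$ such that
\begin{equation}\label{eqn:curvature}
b-a\ge\eta R\quad\Longrightarrow\quad P(a)+P(b)-2P\big(\tfrac{a+b}2\big)\ge c_\eta R^{1+\alpha}.
\end{equation}
Consider a complete fit to $Y$ on a subinterval of $J$. It has no unbounded cell, since on such a cell $H''\to-\infty$. By Lemma \ref{lem:marshall} and \eqref{eqn:curvature}, every cell satisfies
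\begin{equation}\label{eqn:short}
b-a\le\eta R\quad\text{or}\quad R\le R_\eta,
\end{equation}
where $R_\eta$ depends only on $\alpha$, $\eta$ and a bound for $\|w\|$. Taking $\eta=1/2$ and using Lemma \ref{lem:marshall} again, we get $|V(t)-P(t)|\le C(1+|t|)$.

\medskip
{\it Step 2: compactness.} In the setting of (ii), the cells meeting a given compact set stay in a bounded set. By Lemma \ref{lem:marshall} with the zero function, $V_n$ is uniformly bounded on these cells. So is $H_n''$, and $H_n=H_n'=0$ at interior contact points. Along a subsequence, $V_n$ therefore converges locally uniformly in the interior of $J$, and $H_n$ converges locally in $C^1$.

If $J=\bR_+$, then for each $\eps>0$ and all large $n$ we have
\[
-\eps-C_\eps t\le V_n(t)\le\eps+Ct,\qquad 0\le t\le1.
\]
The upper bound is convexity. The lower bound holds for $Y_n$ on any given bounded interval if $C_\eps$ is large. It then holds for $V_n$ at the contact points there by \eqref{eqn:contact}, and so on the cells between them. Thus the convergence is also uniform near $0$, and the limit is anchored. On a compact interval where the limit of $H_n$ is positive, $V_n$ is eventually affine. So every subsequential limit is a fit to $Y$.

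\medskip
{\it Step 3: existence.} Let $V$ be the $L^2$ projection of $Y$ onto the convex functions on the interior of $J\cap[-n,n]$. If $J=\bR_+$, impose $V(0+)\le0$; this is a closed constraint, as it says that $V(t)/t$ is non-decreasing. Put $H(t)=\int_t^n(u-t)(V-Y)\dd u$. Adding a small multiple of $(u-t)_+$ shows that $H(t)\ge0$. Subtracting a small multiple of $\int_K(u-t)_+\dd V'(t)$, for $K$ compact in the interior, shows that $H\dd V'=0$.

The endpoint $n$ is free. If $J=\bR$, affine perturbations show that $-n$ is free as well. At these endpoints $V$ is finite, since otherwise $H>0$ nearby and $V$ would be affine there. If $J=\bR_+$, the perturbations $\pm u$ give $H(0)=0$. Were $V(0+)<0$, constant perturbations would give $H'(0)=0$, and $H''(0+)<0$ would contradict $H\ge0$. So $(V,H)$ is a complete fit. Letting $n\to\infty$ and using Steps 1 and 2 gives a fit on $J$.

\medskip
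{\it Step 4: uniqueness.} Take two fits on $J$, and let $G$ and $\Psi$ be as in Lemma \ref{lem:two}. Put $e(T)=\int_{J\cap[-T,T]}(G'')^2$, which is $O(T^3)$ by Step 1. If $J=\bR_+$, then $\Psi'(0+)=0$, because $G(t)=O(t)$, $G''(0)=0$ and $tV_j'(t)\to0$. Let $\chi\ge0$ be smooth, equal to $1$ on $[-T,T]$, supported in $[-2T,2T]$, and such that $|\chi''|\le C/T^2$. Then
\[
e(T)\le\int_J\chi''\Psi\le\frac C{T^2}\int_{J\cap\{T\le|t|\le2T\}}\big((G')^2+|GG''|\big).
\]
Divide the last domain into intervals of length $\eta T$. For large $T$, by \eqref{eqn:short}, the first and last thirds of each interval contain zeros of both $H_1$ and $H_2$. Each of these thirds then contains a zero of $G$, and so $G'$ also vanishes somewhere in the interval. On each interval, Poincar\'e's inequality gives $\|G'\|_2\le\eta T\|G''\|_2$ and $\|G\|_2\le(\eta T)^2\|G''\|_2$.

For small $\eta$ we obtain $e(T)\le e(2T)/16$ for all large $T$. Iterating and using $e(T)=O(T^3)$ gives $e=0$. So $G$ is affine, and hence zero. Uniqueness and Step 2 prove (ii). The continuity in (i) follows from (ii) and \eqref{eqn:short}.
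\end{proof}

\begin{lemma}\label{lem:strict}
If $w$ is a Brownian path, then almost surely $V_w$ is not affine on any neighborhood of an interior contact point.
\end{lemma}
\begin{proof}
Let $I$ be an open interval with rational endpoints in the interior of $J$. Let $A$ be the set of $w$ such that $V_w$ is affine on $I$ and $H_w$ has a zero in $I$. Take a smooth $\psi\ge0$ with $\{\psi>0\}=I$. For $w\in A$ and $\eps>0$, the fit for the path $w-\eps\psi''$ is $(V_w,H_w+\eps\psi)$, so this path is not in $A$. Thus the uncountably many sets $A-\eps\psi''$ are pairwise disjoint, and one of them is null. By the Cameron--Martin theorem, $A$ is null.
\end{proof}

Let $\bV_\alpha$ be the anchored fit to $t^{1+\alpha}+W(t)$ on $\bR_+$, and let $T_\alpha$ be its first positive contact point. By Corollary \ref{cor:repulsion}, applied to a constant sequence, $0<T_\alpha<\infty$. So $\bV_\alpha'(0)=\bV_\alpha(T_\alpha)/T_\alpha$ is finite. In contrast, the greatest convex minorant of the same path has slope $-\infty$ at zero.

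The variable $\bV_\alpha'(0)$ is not degenerate. Indeed, for every $c>0$ the set $\{w:V_w'(0+)<-c\}$ is open and contains $w(t)=-2c\min(t,1)$, so it has positive probability. We write $\bV$ for the fit to $t^2+W(t)$ on $\bR$.

\begin{theorem}[Limit distributions]\label{thm:limit}
Let $f$ be a non-increasing density.
\begin{itemize}
\item[(i)] Suppose $f(0)<\infty$ and $f(0)-f(x)\sim\lambda x^\alpha$ as $x\downarrow0$, with $\lambda,\alpha>0$. Put
\[
\gamma=\frac{\lambda}{(1+\alpha)f(0)^{1+\alpha}},\qquad h=(\gamma^2n)^{-1/(2\alpha+1)}.
\]
Let $\hat p_n$ be the mass of the first constant piece of $\hat f_n$. Then
\[
\Big(\sqrt{nh}\,\Big(\frac{\hat f_n(0)}{f(0)}-1\Big),\ \frac{\hat p_n}h\Big)\Rightarrow\big(-\bV_\alpha'(0),\,T_\alpha\big).
\]
\item[(ii)] Suppose $x_0>0$, $f(x_0)>0$, and $f'(x_0)$ exists and is negative. Then $\bV$ is almost surely differentiable at $0$, and
\[
n^{1/3}\big(\hat f_n(x_0)-f(x_0)\big)\Rightarrow\big|\tfrac12f(x_0)f'(x_0)\big|^{1/3}\,\bV'(0).
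\]
\end{itemize}
\end{theorem}
\begin{proof}
In (i) put $x_0=0$. In (ii) put $\alpha=1$ and $\lambda=|f'(x_0)|$, and define $\gamma$ and $h$ with $f(x_0)$ in place of $f(0)$. Let $u_0=F(x_0)$. Since $Q'=1/(f\circ Q)$ almost everywhere,
\[
\rho(v):=f(x_0)(Q(u_0+v)-x_0)-v\sim\gamma|v|^{1+\alpha},\qquad v\to0.
\]

\medskip
{\it Step 1: convergence of the fits.} Let $w_n$ be the process in \eqref{eqn:donsker}. Put $P_n(t)=\sqrt{n/h}\,\rho(ht)$ and $\eps_n(t)=\beta_n(u_0+ht)/h$. Then
\[
Y_n(t)=w_n(t)+P_n(t+\eps_n(t))-P_n(\eps_n(0)).
\]
By \eqref{eqn:maximal}, $\|w_n\|=O_P(1)$ and $\|\eps_n\|=o_P(1)$. In (ii) this uses $\beta_n(u_0)=O_P(n^{-1/2})=o_P(h)$. Our choice of $h$ makes $P_n(t)/P(t)\to1$ as $ht\to0$. Hence $Y_n\Rightarrow P+W$ locally uniformly. Moreover, for each $\eta>0$ there is $\delta>0$ such that
\[
|Y_n(t)-P(t)|\le\eta P(t)+O_P(1)\quad\text{uniformly for }|t|\le\delta/h.
\]

For small $\delta'>0$, $Q$ is not affine on $[u_0+\delta',u_0+\delta]$. By Lemma \ref{lem:interior}, $\hat Q_n$ has a kink there with probability tending to one. In (ii) the same holds to the left of $u_0$. So, with probability tending to one, a cell $[a,b]$ of $V_n$ containing a fixed point $T$ lies in $\{|t|\le\delta/h\}$. With $R=\max(|a|,|b|)$, either $R\le2|T|$ or $b-a\ge R/2$. In the second case Lemma \ref{lem:marshall} and \eqref{eqn:curvature} give
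\[
c_{1/2}R^{1+\alpha}\le8\eta R^{1+\alpha}+O_P(1).
\]
Taking $\eta$ small, we see that the cell has length $O_P(1)$.

Along subsequences, apply Skorokhod's representation jointly to $Y_n$ and to these lengths for all integers $T$. Proposition \ref{prop:limitfit}(ii) shows that the rescaled fit $(V_n,H_n)$ converges to the fit to $P+W$.

\medskip
{\it Step 2: the origin.} By Step 1, $V_n'(1-)=O_P(1)$. By Corollary \ref{cor:repulsion}, the reciprocal of the first positive contact point of $V_n$ is tight, and we include it in the Skorokhod representation. Then, almost surely, $H_n$ eventually has no zero in some fixed interval $(0,\eps]$. By convergence of $H_n$, it eventually has none in $[\eps,T_\alpha-\eps]$ either. By Lemma \ref{lem:strict}, $V_n$ eventually has a kink in every neighborhood of $T_\alpha$. Hence its first kink $\hat p_n/h$ tends to $T_\alpha$, and $V_n'(0)\to\bV_\alpha(T_\alpha)/T_\alpha$. Now (i) follows from \eqref{eqn:slope}.

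\medskip
{\it Step 3: an interior point.} By uniqueness, $t\mapsto\bV(s+t)-s^2-2st-W(s)$ is the fit to $t^2+W(s+t)-W(s)$. So the probability that $\bV$ has a kink at $s$ does not depend on $s$. A convex function has countably many kinks, so this probability is zero. By reflection, $\bV'(0)$ is symmetric.

For each fixed $t$, we have $f(x_0)(\hat Q_n(u_0+ht)-x_0)/h\to t$ in probability. Hence $t_n:=(\hat F_n(x_0)-u_0)/h\to0$. By convexity, $V_n'(t_n\pm)\Rightarrow\bV'(0)$. Since $\hat f_n(x_0\pm)=1/\hat Q_n'(\hat F_n(x_0)\pm)$, (ii) follows from \eqref{eqn:slope} and symmetry.
\end{proof}

\begin{remark}[A pivot at the boundary]
Theorem \ref{thm:limit}(i) gives
\[
\sqrt{n\hat p_n}\,\Big(\frac{f(0)}{\hat f_n(0)}-1\Big)\Rightarrow\sqrt{T_\alpha}\,\bV_\alpha'(0),
\]
and the limit depends only on $\alpha$. For given $\alpha$, for instance when $-\infty<f'(0)<0$, this yields asymptotically valid confidence intervals $\hat f_n(0)(1\pm c/\sqrt{n\hat p_n})$ with no nuisance parameter to estimate. The idea of normalizing by the size of the fitted piece is due to Deng, Han and Zhang \cite{DHZ21}, who used it at interior points.
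\end{remark}

For Grenander's estimator, Theorem \ref{thm:limit}(ii) holds with $\bV'(0)$ replaced by $2Z$, where $Z$ has Chernoff's distribution \cite{PR69}. It is known that $\log\bP(|2Z|>x)\sim-x^3/12$ \cite{G89}. On this scale the projection loses nothing.

\begin{proposition}\label{prop:tail}
As $x\to\infty$, $\log\bP(|\bV'(0)|>x)\sim-x^3/12$.
\end{proposition}
\begin{proof}
By scaling, $\bV'(0)/x$ has the law of $V_w'(0)$ for $w=x^{-3/2}W$. By Proposition \ref{prop:limitfit}, the set $A=\{V_w'(0+)\ge1\}$ is closed in $\cC$, and its subset $B=\{V_w'(0-)>1\}$ is open. By Schilder's theorem in $\cC$ \cite[Section 1.3]{DS89}, it suffices to show that $\int(w')^2$ has infimum $1/6$ on both sets.

Take $w'(t)=(c-2t)1_{[-\eps,c/2]}(t)$ with $c>1$. Then $t^2+w$ is convex and is its own fit, so $w\in B$. As $c\downarrow1$ and $\eps\downarrow0$, $\int(w')^2\to1/6$.

Conversely, let $w\in A$ with $w'\in L^2$. Put $e=V_w-t^2$ and $r=e-w=H_w''$. On a cell $I=[a,a+\ell]$, apply Lemma \ref{lem:marshall} to $t^2+w(a)$ with $\eps=\sqrt\ell\,\|w'\|_{L^2(I)}$. We get $\ell^2\le16\eps$ and $|r|\le4\eps$. So the cells have bounded length, and $r\to0$ at infinity. Hence $e(t\pm1)-e(t)$ is bounded, and by convexity of $V_w$ so is $e'$. For contact points $a<b$ we have $\int_a^br=0$, and therefore
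\[
\int_a^be'r'=[e'r]_{a+}^{b-}-\int_{(a,b)}r\dd V_w'\le[e'r]_{a+}^{b-}
\]
by \eqref{eqn:contact}. Letting $a\to-\infty$ and $b\to\infty$ gives $\int_a^b(e')^2\le\int_a^be'w'+o(1)$. Since $V_w'\ge1$ on $(0,\infty)$,
\[
\int(w')^2\ge\int(e')^2\ge\int_0^{1/2}(1-2t)^2\dd t=\frac16.\qedhere
\]
\end{proof}

\subsection{Uniform rates and the number of break points}
We consider two cases, both with $\cS=[0,1]$.
\begin{itemize}
\item[(U)] $f=1$ on $[0,1]$.
\item[(D)] $f\in C^1([0,1])$, with $f>0$ and $f'<0$ on $[0,1]$.
\end{itemize}

\begin{theorem}[Rates on the closed support]\label{thm:rates}
Both $\sup_{[0,1]}|\hat f_n-f|$ and $\sup_{[0,1]}|\hat Q_n'-Q'|$ are $O_P(n^{-1/2})$ under {\rm(U)}, and $O_P((\log n/n)^{1/3})$ under {\rm(D)}.
\end{theorem}
\begin{proof}
Let $\Delta_n=Q_n-Q$. By Lemma \ref{lem:marshall},
\begin{equation}\label{eqn:global}
\|\hat Q_n-Q\|_\infty\le3\|\Delta_n\|_\infty=O_P(n^{-1/2}).
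\end{equation}
Put $h=1/2$ under (U) and $h=n^{-1/3}$ under (D).

\medskip
{\it Step 1: a local bound under {\rm(D)}.} Here $Q''$ is bounded and bounded away from zero, and
\[
|\Delta_n(v)-\Delta_n(u)|\le C|\beta_n(v)-\beta_n(u)|+C\|\beta_n\|_\infty|v-u|.
\]
Let $r_n(u)$ be the least $r\ge2h$ such that $|\Delta_n(v)-\Delta_n(u)|\le r(r+|v-u|)$ for all $v\in[0,1]$. By \eqref{eqn:maximal} and \eqref{eqn:modulus},
\begin{equation}\label{eqn:r}
\sup_u\bE\,r_n(u)^2\le Ch^2,\qquad\bar r_n:=\sup_ur_n(u)=O_P\big((\log n/n)^{1/3}\big).
\end{equation}
Write $r=r_n(u)$, and consider a cell of length $\ell$ that meets $[u-r,u+r]$. Apply Lemma \ref{lem:marshall} to $Q+\Delta_n(u)$ with $\eps=r(2r+\ell)$. This gives $\ell\le Cr$, and then
\begin{equation}\label{eqn:local}
|\hat Q_n-Q-\Delta_n(u)|\le Cr^2\quad\text{on }[u-r,u+r]\cap[0,1].
\end{equation}
By convexity,
\begin{equation}\label{eqn:localslope}
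|\hat Q_n'(u\pm)-Q'(u)|\le Cr_n(u)\quad\text{if }r_n(u)\le\min(u,1-u).
\end{equation}

\medskip
{\it Step 2: the endpoints.} Use \eqref{eqn:rescale} at $u_0=0$, and its reflection at $u_0=1$. In each case $Y_n$ converges on $[0,1]$ to a Brownian motion plus a linear or quadratic function vanishing at $0$. Also $\sup_{[0,2]}|V_n|=O_P(1)$, by \eqref{eqn:global} under (U) and by \eqref{eqn:local} under (D). By Corollary \ref{cor:repulsion}, $V_n$ is affine on an interval $[0,\tau_n]$ with $1/\tau_n=O_P(1)$. So $V_n'(0)=O_P(1)$. Hence $\hat Q_n'-Q'=O_P((nh)^{-1/2})$ at both endpoints. The corollary also gives $\bP(\hat Q_n(1)>1)\to1$.

\medskip
{\it Step 3.} Under (U), the bound on $\hat Q_n'$ follows from Step 2 and monotonicity. Under (D), use \eqref{eqn:localslope} on $[\bar r_n,1-\bar r_n]$, and Step 2 with monotonicity on the rest. Finally, if $\hat Q_n(1)>1$, then each $x\in[0,1]$ equals $\hat Q_n(u)$ for some $u<1$. We have $\hat f_n(x)=1/\hat Q_n'(u)$ with one-sided derivatives, while $f(x)=1/Q'(u)+O_P(n^{-1/2})$ uniformly, by \eqref{eqn:global}.
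\end{proof}

Let $N_n$ be the number of maximal intervals on which $\hat f_n$ is constant and positive. An upper bound on $N_n$ must rule out large clusters of break points, and convergence of the fit cannot do so. We show instead that every cell contributes a fixed amount to the sensitivity of the estimator.

\begin{lemma}[Sensitivity to the spacings]\label{lem:sensitivity}
Parametrize data $0<x_1<\cdots<x_n$ by $d_0=x_1$ and $d_i=x_{i+1}-x_i$. For $1\le i<n$, let $s_i$ be the left derivative of $\hat Q_n$ at $t_i=i/n$. Then $s_i$ is non-decreasing in $d_i$, and for almost every $(d_0,\ldots,d_{n-1})$,
\begin{equation}\label{eqn:trace}
N_n-1\le3\sum_{i=1}^{n-1}d_i\frac{\partial\log s_i}{\partial d_i}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $i$ and the other spacings. Write $t=t_i$ and $c=d_i$, and denote the empirical quantile function, its fit and the slope $s_i$ by $Y_c$, $(V_c,H_c)$ and $s(c)$. We have $Y_{c'}-Y_c=(c'-c)1_{(t,1]}$. Projection onto a convex set is $1$-Lipschitz, so $c\mapsto V_c\in L^2$ and $c\mapsto H_c\in C^1$ are Lipschitz. The first map takes values in a Hilbert space, so both are differentiable almost everywhere.

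Apply Lemma \ref{lem:two} to $G=H_{c'}-H_c$ on each side of $t$. The boundary conditions give $\Psi'(0+)=\Psi'(1-)=0$, so
\begin{equation}\label{eqn:signs}
G'G''-GG'''\ge0\ \text{ on }(0,t),\qquad G'G''-GG'''\le0\ \text{ on }(t,1).
\end{equation}

\medskip
{\it Step 1: $t$ is a contact point for at most one value $c^*$.} If it is one for both $c$ and $c'$, then $G(t)=G'(t)=0$ and $\Psi'(t\pm)=0$. Lemma \ref{lem:two} gives $G''=0$ on both sides of $t$. But $G''$ jumps by $c-c'$ at $t$, so $c=c'$.

\medskip
{\it Step 2: the derivative away from $c^*$.} For $c\ne c^*$, the point $t$ is interior to a cell $[a,b]$. On each compact subinterval of $(a,b)$, $V_{c'}$ is affine for $c'$ near $c$. So $s$ is locally Lipschitz. Let $c$ also be a point of differentiability, and denote derivatives in $c$ by dots. Then $\dot V$ is affine on $(a,b)$ with slope $\dot s$. Since $H_{c'}\ge0$ for $c'$ on both sides of $c$, we have $\dot H(a)=\dot H(b)=0$.

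Divide \eqref{eqn:signs} by $(c'-c)^2$ and let $c'\to c$ at a point of $(a,b)\setminus\{t\}$. Then let this point tend to $a$ or $b$. For $\kappa=\dot H'$ we obtain
\[
\kappa''=\dot s-\delta_t\ \text{ on }(a,b),\qquad\int_a^b\kappa=0,\qquad(\kappa\kappa')(a+)\ge0\ge(\kappa\kappa')(b-).
\]
The last inequalities mean that, for some $p_a,p_b\in[0,1]$,
\[
(1-p_a)\kappa(a)=p_a\kappa'(a+),\qquad(1-p_b)\kappa(b)=-p_b\kappa'(b-).
\]
There is a concave polynomial $\psi\ge0$ on $[a,b]$, of degree at most two, with the same boundary conditions and $\int_a^b\psi=1$. Indeed, if $p_a=p_b=1$, take a constant. Otherwise normalize the solution of $-\psi''=1$, which is non-negative by the maximum principle. Green's identity gives $\dot s-\psi(t)=\int\psi''\kappa=0$.

Put $v=(u-a)/(b-a)$. Then $(b-a)\psi(u)$ is a mixture of the densities $2v$, $2(1-v)$ and $6v(1-v)$, each of which is at least $2v(1-v)$. Hence
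\begin{equation}\label{eqn:sdot}
\dot s\ge\frac{2(t-a)(b-t)}{(b-a)^3}.
\end{equation}

\medskip
{\it Step 3: there is no downward jump at $c^*$.} By the $1$-Lipschitz property, $H_c'(t)=\int_t^1(Y_c-V_c)$ is non-decreasing in $c$. So $H_c'(t)\le0$ for $c<c^*$. Also $V_{c^*}(t)\ge Y_{c^*}(t+)>Y_{c^*}(t-)$. Therefore $H_c''>0$ on a fixed interval $(t-\eta,t)$ for $c$ near $c^*$. For such $c<c^*$, $H_c$ is decreasing, and hence positive, on this interval. So $V_c$ is affine there, and $s(c)\to s(c^*)$ as $c\uparrow c^*$. By convexity, $\liminf_{c\downarrow c^*}s(c)\ge s(c^*)$. With Step 2, this shows that $s$ is non-decreasing.

\medskip
{\it Step 4: summation.} On any cell $[a,b]$ but the first, $H_n$ and $H_n'$ vanish at both ends. So $\hat Q_n$ is the least squares line of $Q_n$ on $[a,b]$, whose slope is
\[
\sum_{a<t_i<b}\frac{6(t_i-a)(b-t_i)}{(b-a)^3}\,d_i.
\]
By \eqref{eqn:sdot}, the cell contributes at least $1/3$ to the sum in \eqref{eqn:trace}. There are at least $N_n-1$ such cells.
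\end{proof}

\begin{theorem}[Number of pieces]\label{thm:pieces}
Under {\rm(U)}, $N_n=O_P(1)$. Under {\rm(D)}, both $N_n/n^{1/3}$ and $n^{1/3}/N_n$ are $O_P(1)$.
\end{theorem}
\begin{proof}
{\it Step 1: integration by parts.} Multiply the data by $\Gamma=S_{n+1}$, which does not change $N_n$. Let $d_0,\ldots,d_{n-1}$ be the new spacings, and put $d_n=\Gamma(1-X_{(n)})$. The vector $(d_0,\ldots,d_n)$ has density
\[
p=e^{-\Gamma}\prod_{j=1}^nf(X_{(j)}),\qquad\Gamma=\sum_{i=0}^nd_i,\quad X_{(j)}=\frac{d_0+\cdots+d_{j-1}}\Gamma,
\]
on $(0,\infty)^{n+1}$. For $m>0$, let $z(u)$ be the truncation to $[-m,m]$ of
\[
\log\frac{\Gamma\hat Q_n'(u-)}{nQ'(u)}.
\]
Let $A_n=\{\sup|z|<m\}$ and $z_i=z(t_i)$. Since $\Gamma\hat Q_n'(t_i-)$ is the slope $s_i$ for the new data, $z_i$ is bounded and non-decreasing in $d_i$. Integrate $d_ip$ by parts against it, and discard the singular part of its derivative. This gives $\bE[d_i\partial_iz_i]\le\bE[(d_i\sigma_i-1)z_i]$, where
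\[
\sigma_i=-\partial_i\log p=1-\frac1\Gamma\sum_{j=1}^n\frac{f'}f(X_{(j)})\big(1_{\{j>i\}}-X_{(j)}\big).
\]

Replacing $1_{\{j>i\}}$ by $1_{\{X_{(j)}>Q(t_i)\}}$ changes the sum by $O(\sqrt n)$ in $L^q$. After this change the sum has i.i.d.\ bounded terms, with mean
\[
\int_{Q(t_i)}^1f'(x)\dd x-\int_0^1xf'(x)\dd x=1-f(Q(t_i)).
\]
Thus $\sigma_i=1/Q'(t_i)+O(n^{-1/2})$ in every $L^q$, uniformly in $i$. By the mean value theorem, $d_i=\xi_{i+1}(Q'(t_i)+O(n^{-1/2}))$ in the same sense. Lemma \ref{lem:sensitivity} now yields
\begin{equation}\label{eqn:stein}
\bE[(N_n-1)1_{A_n}]\le3\,\bE\sum_{i=1}^{n-1}(\xi_{i+1}-1)z_i+Cm\sqrt n.
\end{equation}

\medskip
{\it Step 2: case {\rm(U)}.} Take $m=M/\sqrt n$. Here $z$ is non-decreasing. Summation by parts and Doob's inequality bound the right side of \eqref{eqn:stein} by $CM$. By Theorem \ref{thm:rates}, $\liminf_n\bP(A_n)\to1$ as $M\to\infty$. Hence $N_n=O_P(1)$.

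\medskip
{\it Step 3: case {\rm(D)}.} Take $h=n^{-1/3}$ and $m=h\log n$, so that $\bP(A_n)\to1$. By \eqref{eqn:r}, $\bP(r_n(u)>m)\le Ch^2/m^2$. Together with \eqref{eqn:localslope}, this gives
\[
\bE\,z(u)^2\le Ch^2,\qquad m\le u\le1-m.
\]
Split the indices into $O(1/h)$ blocks of about $nh$ consecutive terms. Since $z(u)+Cu$ is non-decreasing, summation by parts bounds the sum in \eqref{eqn:stein} over a block $\{j,\ldots,k\}$ by
\[
C(|z_j|+|z_k|+h)\max_{j\le l\le k}\Big|\sum_{i=j}^l(\xi_{i+1}-1)\Big|.
\]
The maximum has $L^2$ norm $O(\sqrt{nh})=O(1/h)$. So each block inside $[m,1-m]$ contributes $O(1)$ in expectation, and each of the other $O(\log n)$ blocks contributes $O(\log n)$. As $m\sqrt n=o(1/h)$, we get $N_n=O_P(n^{1/3})$.

For the lower bound, note that $\bE\int_0^1|z|\le Ch$, and so $\int_0^1|\hat Q_n'-Q'|=O_P(h)$. If the affine pieces of $\hat Q_n$ have lengths $\ell_j$, this integral is at least $\frac14\min Q''\sum_j\ell_j^2\ge\min Q''/(4N_n)$.
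\end{proof}

\section{Log-concave density estimation}\label{sec:logconcave}

Now let $f$ be log-concave and $n\ge2$. Put $g=f\circ Q=1/Q'$ and $\hat g_n=1/\hat Q_n'$. Both are concave, and we extend them continuously to $[0,1]$.

Weak convergence of log-concave densities to a density implies convergence almost everywhere \cite[Proposition 2]{CS10}, and hence locally uniform convergence in the interior of the support. By Proposition \ref{prop:MW}(ii), $\hat g_n\to g$ locally uniformly on $(0,1)$. The inequality $\hat g_n(u)\le2\hat g_n(u+\delta)-\hat g_n(u+2\delta)$ then gives
\begin{equation}\label{eqn:upper}
\max_{[0,\delta]}\hat g_n\le g(0)+\omega(\delta)+o_P(1),
\end{equation}
where $\omega(\delta)$ is deterministic and tends to $0$ as $\delta\downarrow0$. What must be excluded is therefore a dip of $\hat g_n$ at the boundary. The mechanism is that of Lemma \ref{lem:repulsion}. The new difficulty is that the first-order condition carries the weight $\hat g_n^{-2}$, which is large exactly when there is a dip.

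\begin{lemma}[First-order condition]\label{lem:foc}
Let
\[
\phi_n(s)=\int_0^s(\hat Q_n-Q_n)\dd u,\qquad K_n(t)=\int_0^t(t-s)\frac{\phi_n(s)}{\hat g_n(s)^2}\dd s.
\]
Then $K_n\le0$, and $K_n=K_n'=0$ at $0$, at $1$ and at every kink of $\hat g_n$.
\end{lemma}
\begin{proof}
Translations give $\phi_n(1)=0$. Suppose $k$ is continuous and $\hat g_n+\eps k$ is concave for small $\eps>0$. Then $\hat Q_n(0)+\int_0^u(\hat g_n+\eps k)^{-1}$ is admissible. Differentiating the cost at $\eps=0$ and integrating by parts gives $\int_0^1k\phi_n\hat g_n^{-2}\ge0$. The choice $k(s)=-(t-s)_+$ shows that $K_n(t)\le0$. At a kink the opposite sign is also allowed, so the kink is an interior maximum of $K_n$ with value zero. Affine $k$ give the claim at $1$.
\end{proof}

If $g(0)>0$, then $Q(0)$ is finite, and by equivariance we may assume that $Q(0)=0$ and $g(0)=1$. Let $\tau_n$ be the first kink of $\hat g_n$, or $1$ if there is none.

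\begin{proposition}\label{prop:lcrepulsion}
If $Q(0)=0$ and $g(0)=1$, then $n\tau_n\to\infty$ and $n\hat Q_n(0)\to-\infty$ in probability.
\end{proposition}
\begin{proof}
We may build all samples from one sequence $(\xi_j)$. Then $nQ_n(t/n)\to S_{\lceil t\rceil}$ locally uniformly, almost surely. Also, almost surely, $S_k/k\to1$ and
\begin{equation}\label{eqn:oscillation}
\limsup_{t\to\infty}t^{-7/2}\int_0^t(t-u)^2(u-S_{\lceil u\rceil})\dd u>0.
\end{equation}
Indeed, the expression has a non-degenerate normal limit law, and Kolmogorov's zero--one law applies.

Fix $M>0$, and let $B_n$ be the event that $n\tau_n\le M$ or $n\hat Q_n(0)\ge-M$. Suppose $\bP(B_n)\not\to0$. By \eqref{eqn:upper}, there is a subsequence along which $\bP(B_n)$ is bounded below and $\limsup\max_{[0,n^{-1/2}]}\hat g_n\le1$ almost surely. We can then fix an outcome with all the above properties that lies in infinitely many of these $B_n$. We consider only those $n$.

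Suppressing $n$, put
\[
q(s)=n\hat Q_n(s/n)+M,\quad y(s)=nQ_n(s/n)+M,\quad p=q',\quad\varphi(s)=\int_0^s(q-y).
\]
There are $0\le\sigma\le\tau\le M$ with $\varphi(\sigma)=0$, $q(\sigma)\ge0$ and
\begin{equation}\label{eqn:K}
\int_\tau^t(t-s)p(s)^2\varphi(s)\dd s\le0,\qquad\tau\le t\le n.
\end{equation}
If $n\hat Q_n(0)\ge-M$, take $\sigma=\tau=0$. Otherwise take $\tau=n\tau_n$. As $K_n'(\tau_n)=0$, the function $\varphi$ has a zero $\sigma\in(0,\tau)$, and $\sigma q(\sigma)\ge\int_0^\sigma q=\int_0^\sigma y\ge0$. In both cases,
\begin{equation}\label{eqn:phi}
\varphi(s)\ge\int_\sigma^s(s-u)p(u)\dd u-\int_\sigma^sy(u)\dd u,\qquad s\ge\sigma.
\end{equation}

Let $b_\infty(s)=\int_0^s(S_{\lceil u\rceil}+M)\dd u$, which is asymptotic to $s^2/2$. Choose $s_0>M$ such that $b_\infty(s)\le\frac23(s-M)^2$ for $s\ge s_0$, and fix $t>s_0$. There are $\theta=\theta_n\to0$ such that
\begin{equation}\label{eqn:p}
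p(s)\ge1-\theta\quad\text{and}\quad p(u)\ge(1-\theta)p(s),\qquad0\le u\le s\le t.
\end{equation}
The second bound holds because $\hat g_n$ is concave and positive on $[0,1]$, so that $\hat g_n(s/n)\ge(1-s/n)\hat g_n(u/n)$. We may assume $\theta\le1/2$.

\medskip
{\it Step 1: the range $[\sigma,s_0]$.} Here $y\le y_0:=S_{\lceil s_0\rceil}+M+1$ for large $n$. Suppose $\varphi(s)<0$. By \eqref{eqn:phi} and \eqref{eqn:p}, $(s-\sigma)p(s)\le4y_0$. Since $\varphi(s)\ge-(s-\sigma)y_0$, we get $p(s)^2\varphi(s)\ge-4y_0^2p(s)$. Moreover, \eqref{eqn:phi} bounds the integral of $p$ over the first half of $[\sigma,s]$ by $2y_0$. Then \eqref{eqn:p} bounds its integral over the second half by $4y_0$. As this holds for every such $s$, the negative part of $\varphi$ satisfies
\[
\int_\sigma^{s_0}p^2\varphi_-\le24y_0^3.
\]

\medskip
{\it Step 2: the range $[s_0,t]$.} By \eqref{eqn:phi} and \eqref{eqn:p}, $\varphi(s)\ge ap(s)-b$, where $a=(1-\theta)(s-M)^2/2$ and $b=\int_0^sy$. The function $x\mapsto x^2(ax-b)$ increases for $x\ge2b/(3a)$. By the choice of $s_0$, $2b/(3a)\le8/9+o(1)$. Since $p\ge1-\theta$, we conclude that, uniformly on $[s_0,t]$,
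\[
p(s)^2\varphi(s)\ge\tfrac12(s-M)^2-b_\infty(s)-o(1).
\]

Insert both bounds in \eqref{eqn:K} and let $n\to\infty$. For every $t>s_0$ we obtain
\[
\int_{s_0}^t(t-s)\big\{\tfrac12(s-M)^2-b_\infty(s)\big\}\dd s\le24y_0^3t.
\]
The left side equals $\frac12\int_0^t(t-u)^2(u-S_{\lceil u\rceil})\dd u+O(t^3)$. This contradicts \eqref{eqn:oscillation}.
\end{proof}

\begin{theorem}\label{thm:logconcave}
For every log-concave density $f$ on $\bR$,
\[
\sup_{x\in\cS}|\hat f_n(x)-f(x)|\to0\quad\text{in probability.}
\]
With probability tending to one, each endpoint of $\cS$ at which $f$ is positive lies in the interior of the support of $\hat f_n$.
\end{theorem}
\begin{proof}
The second claim follows from Proposition \ref{prop:lcrepulsion} and equivariance.

\medskip
{\it Step 1: $\hat g_n(0)\to g(0)$ in probability.} By \eqref{eqn:upper}, only a lower bound is needed, and we may assume $g(0)=1$ and $Q(0)=0$. Fix a small $\delta>0$. If $\tau_n\ge\delta$, then concavity of $g$ gives
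\[
\hat g_n(0)=2\hat g_n(\delta/2)-\hat g_n(\delta)\ge1-o_P(1).
\]
If $\hat g_n'(0)\le0$, then $\hat g_n(0)\ge\hat g_n(\delta)=g(\delta)+o_P(1)$.

In the remaining case $\tau:=\tau_n<\delta$, and $\hat g_n(\tau s)$ is proportional to $\eps+s$ on $[0,1]$, for some $\eps\in(0,\infty)$. Let $c=\max(1,\max_{[0,\delta]}\hat g_n)$, and put
\[
m(s)=\frac{\phi_n(\tau s)}{\tau^2s},\qquad m_0(s)=\frac1s\int_0^s\Big(\frac{\hat Q_n(\tau u)}\tau-\frac uc\Big)\dd u.
\]
Then $|m-m_0|\le\eta:=\sup_{u\le1}|Q_n(\tau u)/\tau-u/c|$. The function $c-\hat g_n(\tau u)$ is affine and non-negative on $[0,1]$, so it is at least $(c-\hat g_n(0))(1-u)$. Therefore
\[
m_0'(s)=\frac1{s^2}\int_0^su\Big(\frac1{\hat g_n(\tau u)}-\frac1c\Big)\dd u\ge\frac{c-\hat g_n(0)}{6c^2}.
\]

For $j=1,2$, let $\nu_j$ be the probability measure on $[0,1]$ with density proportional to $s^j(\eps+s)^{-2}$. The equations $K_n(\tau)=K_n'(\tau)=0$ say that $\int m\dd\nu_1=\int m\dd\nu_2=0$. The measure $\nu_2$ is stochastically larger than $\nu_1$. The difference of their means is positive and continuous in $\eps$, with limit $1/2$ at $0$ and $1/12$ at $\infty$. So it is at least a universal constant $c_0>0$. Hence
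\[
c_0\,\frac{c-\hat g_n(0)}{6c^2}\le\int m_0\dd\nu_2-\int m_0\dd\nu_1\le2\eta,
\]
and $\hat g_n(0)\ge1-12c^2\eta/c_0$. Now use \eqref{eqn:upper}, Proposition \ref{prop:lcrepulsion}, \eqref{eqn:lln} and $Q(v)\sim v$. They bound both $c-1$ and $\eta$ by $o_P(1)$ plus a deterministic term that vanishes with $\delta$. Letting $n\to\infty$ and then $\delta\downarrow0$ completes the step.

\medskip
{\it Step 2.} By reflection, also $\hat g_n(1)\to g(1)$. Concave functions that converge at every point of $[0,1]$ to a continuous limit converge uniformly. So $\|\hat g_n-g\|_\infty\to0$ in probability. Also $\|\hat F_n-F\|_\infty\to0$. We have $f=g\circ F$ on $\cS$, and $\hat f_n=\hat g_n\circ\hat F_n$ on the support of $\hat f_n$. This gives uniform convergence on the intersection of the two supports.

It remains to consider points $x\in\cS$ outside the support of $\hat f_n$, say to its left. If $g(0)>0$, there are none with probability tending to one. If $g(0)=0$, then $f(x)=g(F(x))$ is uniformly small at such points, since $F(x)\le\|\hat F_n-F\|_\infty$.
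\end{proof}

\section{Discussion}\label{sec:discussion}

In both models, the Wasserstein projection estimates finite boundary values of the density consistently and without tuning, which the MLE does not. We close with what has not been proved.
\begin{enumerate}
\item[1.] Our statements hold in probability or in law, for a fixed density. We make no claim about moments of $\hat f_n(0)$, or about uniformity over classes of densities. The gain at the boundary also has a cost. Under (U), the proof of Theorem \ref{thm:rates} shows that the estimated support overshoots by exact order $n^{-1/2}$, whereas the sample maximum errs by order $n^{-1}$.
\item[2.] In the log-concave case we have proved consistency only. We expect the rate $n^{-2/5}$ at points where $(\log f)''<0$, including endpoints where $f$ is positive.
\item[3.] We do not know how the variance of $\bV'(0)$ compares with that of $2Z$. Nor do we know whether $N_n/n^{1/3}$ converges under (D); scaling suggests a universal multiple of $\int_0^1(f'^2/f)^{1/3}$. The quantiles of the boundary pivot remain to be tabulated.
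\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BJPSW11} F. Balabdaoui, H. Jankowski, M. Pavlides, A. Seregin and J. A. Wellner. On the Grenander estimator at zero. {\it Statist. Sinica} 21 (2011), 873--899.

\bibitem{CS10} M. Cule and R. Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. {\it Electron. J. Stat.} 4 (2010), 254--270.

\bibitem{DHZ21} H. Deng, Q. Han and C.-H. Zhang. Confidence intervals for multiple isotonic regression and other monotone models. {\it Ann. Statist.} 49 (2021), 2021--2052.

\bibitem{DS89} J.-D. Deuschel and D. W. Stroock. {\it Large Deviations}. Academic Press, 1989.

\bibitem{DR09} L. D\"umbgen and K. Rufibach. Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. {\it Bernoulli} 15 (2009), 40--68.

\bibitem{DRW07} L. D\"umbgen, K. Rufibach and J. A. Wellner. Marshall's lemma for convex density estimation. {\it IMS Lecture Notes Monogr. Ser.} 55 (2007), 101--107.

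\bibitem{DKL12} C. Durot, V. N. Kulikov and H. P. Lopuha\"a. The limit distribution of the $L_\infty$-error of Grenander-type estimators. {\it Ann. Statist.} 40 (2012), 1578--1608.

\bibitem{GS17} P. Ghosal and B. Sen. On univariate convex regression. {\it Sankhy\=a A} 79 (2017), 215--253.

\bibitem{G56} U. Grenander. On the theory of mortality measurement, Part II. {\it Skand. Aktuarietidskr.} 39 (1956), 125--153.

\bibitem{G89} P. Groeneboom. Brownian motion with a parabolic drift and Airy functions. {\it Probab. Theory Related Fields} 81 (1989), 79--109.

\bibitem{G11} P. Groeneboom. Vertices of the least concave majorant of Brownian motion with parabolic drift. {\it Electron. J. Probab.} 16 (2011); arXiv:1011.0028.

\bibitem{GJW01} P. Groeneboom, G. Jongbloed and J. A. Wellner. A canonical process for estimation of convex functions: the ``invelope'' of integrated Brownian motion $+\,t^4$. {\it Ann. Statist.} 29 (2001), 1620--1652.

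\bibitem{GP83} P. Groeneboom and R. Pyke. Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. {\it Ann. Probab.} 11 (1983), 328--345.

\bibitem{H78} H. M. Hudson. A natural identity for exponential families with applications in multiparameter estimation. {\it Ann. Statist.} 6 (1978), 473--484.

\bibitem{KL06} V. N. Kulikov and H. P. Lopuha\"a. The behavior of the NPMLE of a decreasing density near the boundaries of the support. {\it Ann. Statist.} 34 (2006), 742--768.

\bibitem{MW26} T. Matsuda and T.-K. L. Wong. Shape-constrained density estimation with Wasserstein projection. arXiv:2603.08939, 2026.

\bibitem{MW00} M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. {\it Ann. Statist.} 28 (2000), 1083--1104.

\bibitem{PR69} B. L. S. Prakasa Rao. Estimation of a unimodal density. {\it Sankhy\=a A} 31 (1969), 23--36.

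\bibitem{RD24} D. B. Ryter and L. D\"umbgen. On the tails of log-concave density estimators. arXiv:2409.17910, revised 2026.

\bibitem{S14} J.-B. Salomond. Concentration rate and consistency of the posterior distribution for selected priors under monotonicity constraints. {\it Electron. J. Stat.} 8 (2014), 1380--1404.

\bibitem{SW86} G. R. Shorack and J. A. Wellner. {\it Empirical Processes with Applications to Statistics}. Wiley, 1986.

\bibitem{SW96} J. Sun and M. Woodroofe. Adaptive smoothing for a penalized NPMLE of a non-increasing density. {\it J. Statist. Plann. Inference} 52 (1996), 143--159.

\bibitem{WS93} M. Woodroofe and J. Sun. A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. {\it Statist. Sinica} 3 (1993), 501--515.

\bibitem{ZM26} M. Zobel and A. Munk. Structure preservation of $2$-Wasserstein barycenters on the real line with applications to log-concave distributions. arXiv:2611.30633, 2026.

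\end{thebibliography}
\end{document}
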